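# A Short Proof of the Error Bound for Generalized Liquid Association Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized liquid association analysis estimates a sparse, low-rank moment tensor by alternating hard thresholding with singular value decomposition. The main theorem of Li, Zeng and Zhang (2023) bounds the resulting tensor and subspace errors by a multiple of $\sqrt{s\log p/n}$, and shows that no inactive variable is selected. We give a short proof of this theorem, for the same algorithm and thresholds. The idea is that the compression made at each iteration keeps at least half of the squared signal in every direction. One application of the Eckart–Young theorem then handles both the initialization and all the updates. The proof uses no principal angles and no probability estimate that involves the iterates. It gives smaller constants under a weaker signal condition, and covers all iterations on a single event.

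**Key Words:** Hard thresholding; Higher-order orthogonal iteration; Liquid association; Tucker decomposition.

## 1 Introduction

### 1.1 Motivation and problem formulation

Liquid association (Li, 2002) measures how the dependence between two variables changes with a third. Li, Zeng and Zhang (2023), henceforth LZZ, extended it to high-dimensional vectors $X,Y,Z$. They reduced the problem to estimating the tensor $\Delta=\mathrm E(X\circ Y\circ Z)$ and its singular subspaces, and proposed a thresholded version of the higher-order orthogonal iteration of De Lathauwer et al. (2000b).

Their main guarantee is their Theorem 2, a non-asymptotic error bound for this algorithm. The initial estimate already attains the stated rate. The difficulty is that every later update both truncates the rank and discards rows, and one must show that these losses do not accumulate. We seek a direct proof of this fact.

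### 1.2 Related work

The closest work is the proof in Sections S4 and S5.3 of the Supplementary Appendix of LZZ, and we know of no other proof of the theorem. It adapts the analysis of sparse tensor denoising by Zhang and Han (2019); see also Yang et al. (2016) for matrices, and Zhang and Xia (2018) for dense tensors. It rests on five auxiliary lemmas, and controls false selections by a new probability bound at each update. It then follows two coupled sequences, a projection error and a principal-angle distance, which are linked by a three-term error decomposition and the singular values of a Kronecker product. Luo et al. (2021b) gave a deterministic perturbation theory for orthogonal iteration. It is also based on principal angles, and does not cover thresholding.

Several of our ingredients are known. Measuring a basis by its projection error follows Zhang and Han (2019) and LZZ. The two-line bound (S3) below is a special case of Luo et al. (2021a, Theorem 2), and LZZ use it too, taking it from Zhang and Han (2019). Inequality (S4) is the usual truncation bound for the multilinear singular value decomposition (De Lathauwer et al., 2000a). Analyzing hard thresholding on an event where the noise is uniformly small is standard (Donoho and Johnstone, 1994; Bickel and Levina, 2008). Finally, condition (S1) is a one-sided form of the subspace embedding property in randomized linear algebra (Sarlós, 2006).

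### 1.3 Proposal and contributions

An update of mode $k$ compresses the matricization $\Delta_k$ to $\Delta_kV$, where $V$ is built from the other two bases. We do not compare $V$ with its population counterpart. We use only that the squared norm lost in the compression is at most the sum of the squared projection errors of those two bases. This loss is less than half of the smallest nonzero squared singular value of $\Delta_k$, so every direction of the signal keeps half of its squared norm. Hence a subspace that fits $\Delta_kV$ also fits $\Delta_k$, within a factor of two.

This observation replaces the coupled recursion by one fixed bound that each update preserves. It removes the three-term decomposition, the principal angles and the Kronecker singular value estimates. The initialization becomes the case where $V$ is the identity. The whole argument is deterministic once the entries of the sample tensor are accurate, and that accuracy follows without any sub-exponential calculus.

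Section 2 recalls the algorithm, Section 3 states the results, and Section 4 gives a short discussion. The Appendix contains complete proofs. The main theorem needs only Sections S1 and S2.1.

## 2 Sparse Tensor Estimation

We work in the setting of the analysis of LZZ. Let $(X^{(i)},Y^{(i)},Z^{(i)})$, $i=1,\dots,n$, be independent copies of $(X,Y,Z)\in\mathbb R^{p_1}\times\mathbb R^{p_2}\times\mathbb R^{p_3}$. With $\circ$ the outer product, set
$$
\Delta=\mathrm E(X\circ Y\circ Z),\qquad \widetilde\Delta=\frac1n\sum_{i=1}^nX^{(i)}\circ Y^{(i)}\circ Z^{(i)} .
$$
For a tensor $A$, write $A_k$ for its mode-$k$ matricization, $\times_k$ for the mode-$k$ product, and $\|A\|_{\max}$ for its largest absolute entry. For a matrix $U$ with orthonormal columns, write $P_U=UU^\top$. For an orthogonal projection $P$, write $P^\perp=\mathrm{Id}-P$.

The tensor $\Delta$ has Tucker rank $(r_1,r_2,r_3)$, that is, $\operatorname{rank}(\Delta_k)=r_k\ge1$. Let $G_k\in\mathbb R^{p_k\times r_k}$ be an orthonormal basis of the column space of $\Delta_k$. These three spaces are the targets of estimation, which LZZ denote by $\operatorname{span}(\Gamma_1)$, $\operatorname{span}(\Gamma_2)$ and $\operatorname{span}(G_3')$; see their (S15) and (S16). Let $\lambda$ be the smallest nonzero singular value among $\Delta_1,\Delta_2,\Delta_3$, so that
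$$
\Delta_k\Delta_k^\top\succeq\lambda^2P_{G_k},\qquad k=1,2,3. \tag{1}
$$
The active set $I_k$ indexes the nonzero rows of $\Delta_k$. Put $s_k=|I_k|$, $s=s_1s_2s_3$, $s_{-k}=s/s_k$ and $p=p_1p_2p_3$. For a constant $\alpha>0$, define the thresholds and the error scale by
$$
\eta=\sqrt{\alpha\log p/n},\qquad \widetilde\eta_k=s_{-k}\,\eta^2,\qquad \varepsilon=\eta\sqrt s=\sqrt{\alpha s\log p/n}.
$$
Let $\mathrm{SVD}_r(W)$ be a matrix of $r$ leading left singular vectors of $W$, with ties broken arbitrarily.

**Algorithm 1** (LZZ).

*Step 1.* For $k=1,2,3$, let $\widehat I_k^{(0)}=\{j:\|(\widetilde\Delta_k)_{[j,:]}\|_{\max}>\eta\}$. Let $T$ equal $\widetilde\Delta$ on $\widehat I_1^{(0)}\times\widehat I_2^{(0)}\times\widehat I_3^{(0)}$ and zero elsewhere. Set $\widehat\Gamma_k^{(0)}=\mathrm{SVD}_{r_k}(T_k)$.

*Step 2.* For $t=1,2,\dots$, and for $k=1,2,3$ in turn, let $V$ be the Kronecker product of the latest bases of the other two modes, ordered to match the columns of $\widetilde\Delta_k$.

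- (a) Let $\widehat I_k^{(t)}=\{j:\|(\widetilde\Delta_k)_{[j,:]}V\|_2^2>\widetilde\eta_k\}$.
- (b) Let $W$ be $\widetilde\Delta_kV$ with the rows outside $\widehat I_k^{(t)}$ set to zero. Set $\widehat\Gamma_k^{(t)}=\mathrm{SVD}_{r_k}(W)$.

*Output after $t$ iterations.* The bases $\widehat\Gamma_k^{(t)}$, and $\widehat\Delta^{(t)}=\widetilde\Delta\times_1P_{\widehat\Gamma_1^{(t)}}\times_2P_{\widehat\Gamma_2^{(t)}}\times_3P_{\widehat\Gamma_3^{(t)}}$.

## 3 Theoretical Properties

We impose one condition on the tails and one on the signal.

- **(A1)** There are $M,\sigma>0$ such that, for all coordinates $j,l,m$, we have $|X_jY_l|\le M$ almost surely, and $\mathrm E\,e^{uZ_m}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.
- **(A2)** $\lambda\ge12\varepsilon$.

**Theorem 1** (Non-asymptotic error bound). *Assume (A1) and (A2), and let $\alpha\ge8(1+\gamma)M^2\sigma^2$ for some $\gamma>0$. With probability at least $1-2p^{-\gamma}$, the following hold simultaneously for all $t\ge0$ and $k=1,2,3$:*

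*(a)* $\|\widehat\Delta^{(t)}-\Delta\|_F\le10\sqrt{\alpha s\log p/n}$;

*(b)* $\|P_{\widehat\Gamma_k^{(t)}}-P_{G_k}\|_F\le8\lambda^{-1}\sqrt{\alpha s\log p/n}$;

*(c)* $\widehat I_k^{(t)}\subseteq I_k$.

This contains Theorem 2 of LZZ, including the explicit constants of their Section S5.3. They take $\alpha=513(M+\sigma)^4$. Since $(M+\sigma)^4\ge16M^2\sigma^2$, Theorem 1 applies to that choice with $\gamma=1025$. They also assume $\lambda\ge C_2$ for a constant $C_2>0$. With their $\alpha$ and this assumption, the two results compare as follows after $t_{\max}$ iterations.

| | LZZ | Theorem 1 |
|---|---|---|
| Signal condition | $\lambda\ge(56\sqrt2/3)\,\varepsilon$ | $\lambda\ge12\varepsilon$ |
| Tensor error | $(22+3\cdot2^{-t_{\max}})\,\varepsilon$ | $10\varepsilon$ |
| Subspace error | $\sqrt2\,(7+2^{-t_{\max}})\,\varepsilon/C_2$ | $8\varepsilon/C_2$ |
| No false selection | for $t\le t_{\max}$ | for all $t$ |
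| Failure probability bound | $Cp^{-1/512}$ or larger, with $C$ growing in $t_{\max}$ | $2p^{-1025}$ |

In particular, both errors tend to zero in probability when $\lambda\ge C_2$, $p\to\infty$ and $s\log p=o(n)$. Since one event serves all $t$, the conclusions also hold under any data-dependent stopping rule.

The same proof yields exact variable selection when no active row is too weak.

**Corollary 1** (Variable selection). *In the setting of Theorem 1, suppose also that $\|(\Delta_k)_{[j,:]}\|_2^2\ge8\widetilde\eta_k$ for all $k$ and all $j\in I_k$. With probability at least $1-2p^{-\gamma}$, we have $\widehat I_k^{(t)}=I_k$ for all $t\ge0$ and $k=1,2,3$.*

This contains Theorem 3 of LZZ, whose proof requires every active row to have norm at least $2\varepsilon$. Indeed, if $s_k\ge2$, then $4\varepsilon^2=4s_k\widetilde\eta_k\ge8\widetilde\eta_k$. If $s_k=1$, the only active row has norm at least $\lambda\ge12\varepsilon$.

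Lastly, for a bounded number of iterations, the tensor rate needs no signal condition.

**Proposition 1.** *Assume (A1), and let $\alpha$ be as in Theorem 1. Suppose that $\mathrm{SVD}_r$ omits any singular vector whose singular value is zero. With probability at least $1-2p^{-\gamma}$, for all $t\ge0$ and $k=1,2,3$, we have $\widehat I_k^{(t)}\subseteq I_k$ and $\|\widehat\Delta^{(t)}-\Delta\|_F\le7\varepsilon\sqrt{t+1}$.*

## 4 Discussion

Theorem 1 and Proposition 1 together show what the signal condition does for the tensor error. Without it, each update adds at most a constant multiple of $\varepsilon^2$ to the squared approximation error. With it, the compression cannot erase any direction of the signal, and the additions do not build up.

The sampling model enters only through the bound $\|\widetilde\Delta-\Delta\|_{\max}\le\eta$. The conclusions therefore hold for any input tensor with this entrywise accuracy, whatever the dependence among its entries. The proof of Theorem 1 also does not use the order in which the modes are updated.

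## Appendix

## S1 Auxiliary Lemmas

The only matrix approximation result we use is the theorem of Eckart and Young (1936): if $U=\mathrm{SVD}_r(W)$, then $\|W-P_UW\|_F\le\|W-B\|_F$ for every matrix $B$ of rank at most $r$.

The first lemma is the only probabilistic step.

**Lemma 1.** *Assume (A1), and let $\alpha\ge8(1+\gamma)M^2\sigma^2$. Then $\|\widetilde\Delta-\Delta\|_{\max}\le\eta$ with probability at least $1-2p^{-\gamma}$.*

*Proof.* Let $\xi=X_jY_lZ_m$, so that $|\xi|\le M|Z_m|$. By $ab\le(a^2+b^2)/2$, Jensen's inequality and (A1), for every real $u$,
$$
\mathrm E\,e^{u(\xi-\mathrm E\xi)}\le\tfrac12\big(\mathrm E\,e^{2u\xi}+e^{-2u\mathrm E\xi}\big)\le\mathrm E\cosh(2u\xi)\le\mathrm E\cosh(2uMZ_m)\le e^{2u^2M^2\sigma^2}.
$$
Apply the exponential Markov inequality to the sum of $n$ independent copies of $\xi-\mathrm E\xi$, with $u=\pm\eta/(4M^2\sigma^2)$. A given entry of $\widetilde\Delta-\Delta$ then exceeds $\eta$ in absolute value with probability at most $2\exp\{-n\eta^2/(8M^2\sigma^2)\}\le2p^{-1-\gamma}$. Summing over the $p$ entries proves the lemma. $\square$

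Call a matrix $U\in\mathbb R^{p_k\times r_k}$ with orthonormal columns *accurate for mode $k$* if its rows outside $I_k$ vanish and
$$
\|P_U^\perp\Delta_k\|_F^2\le32\varepsilon^2 .
$$
The second lemma will apply to every singular value decomposition that the algorithm computes.

**Lemma 2.** *Assume (A2). Let $V$ and $W$ be matrices such that*
$$
\|x^\top\Delta_kV\|_2^2\ge\tfrac12\|x^\top\Delta_k\|_2^2\quad\text{for all }x\in\mathbb R^{p_k}, \tag{S1}
$$
$$
\|W-\Delta_kV\|_F\le2\varepsilon,\quad\text{and the rows of }W\text{ outside }I_k\text{ vanish}. \tag{S2}
$$
*Then $U=\mathrm{SVD}_{r_k}(W)$ is accurate for mode $k$.*

*Proof.* Let $P$ project onto the span of those columns of $U$ whose singular values are nonzero, so that $PW=P_UW$. Since $\Delta_kV$ has rank at most $r_k$, the Eckart–Young theorem gives $\|P^\perp W\|_F\le2\varepsilon$. Hence
$$
\|P^\perp\Delta_kV\|_F\le\|P^\perp W\|_F+\|W-\Delta_kV\|_F\le4\varepsilon. \tag{S3}
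$$
Summing (S1) over the rows $x^\top$ of $P^\perp$ gives $\|P^\perp\Delta_k\|_F^2\le32\varepsilon^2$.

If $P$ had rank less than $r_k$, some unit vector $x\in\operatorname{span}(G_k)$ would satisfy $Px=0$. By (1), we would get $\lambda^2\le\|x^\top\Delta_k\|_2^2=\|x^\top P^\perp\Delta_k\|_2^2\le32\varepsilon^2$, contrary to (A2). Thus $P=P_U$. Every column of $U$ therefore lies in the column space of $W$, and so vanishes outside $I_k$. $\square$

## S2 Proofs

Throughout this section, write $N=\widetilde\Delta-\Delta$, and work on the event $\|N\|_{\max}\le\eta$ of Lemma 1.

### S2.1 Proof of Theorem 1

For orthogonal projections $P_l$ on $\mathbb R^{p_l}$ and any $K\subseteq\{1,2,3\}$,
$$
\|\Delta-\Delta\times_{l\in K}P_l\|_F^2\le\sum_{l\in K}\|P_l^\perp\Delta_l\|_F^2 . \tag{S4}
$$
Indeed, the maps $A\mapsto A\times_lP_l$ are commuting orthogonal projections. In a common orthonormal eigenbasis, (S4) reduces to $1-\prod_la_l\le\sum_l(1-a_l)$ for $a_l\in\{0,1\}$.

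Steps 1 and 2 show by induction that every basis computed by the algorithm is accurate, and prove (c) along the way. Step 3 deduces (a) and (b).

**Step 1: The initial bases are accurate.** If $j\notin I_k$, then row $j$ of $\widetilde\Delta_k$ equals row $j$ of $N_k$, and is not selected. Thus $\widehat I_k^{(0)}\subseteq I_k$, and both $T$ and $\Delta$ vanish outside the $s$ positions in $I_1\times I_2\times I_3$.

At a retained position, $T$ and $\Delta$ differ by at most $\eta$. A discarded position lies in an unselected row of some $\widetilde\Delta_l$. There the entry of $\widetilde\Delta$ is at most $\eta$ in absolute value, so that of $\Delta$ is at most $2\eta$. Hence $\|T-\Delta\|_F\le2\eta\sqrt s=2\varepsilon$, and Lemma 2 applies with $V=\mathrm{Id}$ and $W=T_k$.

**Step 2: An update from accurate bases is accurate.** Consider an update of mode $k$, with $V$ and $W$ as in Algorithm 1, and suppose that the two bases forming $V$ are accurate. Note that $V$ has orthonormal columns. We check the two conditions of Lemma 2.

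For (S1), apply (S4) to the other two modes to get
$$
\|\Delta_kP_V^\perp\|_F^2\le64\varepsilon^2\le\tfrac49\lambda^2 .
$$
Projecting $x$ onto $\operatorname{span}(G_k)$ does not change $x^\top\Delta_k$, so we may take $x$ in that space. By Pythagoras' theorem and (1),
$$
\|x^\top\Delta_kV\|_2^2=\|x^\top\Delta_k\|_2^2-\|x^\top\Delta_kP_V^\perp\|_2^2\ge\|x^\top\Delta_k\|_2^2-\tfrac49\lambda^2\|x\|_2^2\ge\tfrac59\|x^\top\Delta_k\|_2^2 . \tag{S5}
$$

For (S2), put $\tau=\widetilde\eta_k^{1/2}=\eta\sqrt{s_{-k}}$. The matrix $V$ has operator norm one and at most $s_{-k}$ nonzero rows. Therefore
$$
\|(N_k)_{[j,:]}V\|_2\le\tau\quad\text{for every }j. \tag{S6}
$$
Thus no row outside $I_k$ is selected, that is, $\widehat I_k^{(t)}\subseteq I_k$, and both $W$ and $\Delta_kV$ vanish outside the rows $I_k$. A retained row of $W$ differs from that of $\Delta_kV$ by at most $\tau$ in norm. In a discarded row, $\widetilde\Delta_kV$ has norm at most $\tau$, so $\Delta_kV$ has norm at most $2\tau$. Hence $\|W-\Delta_kV\|_F\le2\tau\sqrt{s_k}=2\varepsilon$.

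By Lemma 2, the new basis is accurate. This completes the induction and proves (c).

**Step 3: The error bounds.** Fix $t$, and write $P_k=P_{\widehat\Gamma_k^{(t)}}$ and $\Pi A=A\times_1P_1\times_2P_2\times_3P_3$. Since the bases vanish outside the active sets, $\Pi N$ is unchanged when $N$ is set to zero outside $I_1\times I_2\times I_3$. So $\|\Pi N\|_F\le\varepsilon$. By Pythagoras' theorem and (S4),
$$
\|\widehat\Delta^{(t)}-\Delta\|_F^2=\|\Pi N\|_F^2+\|\Delta-\Pi\Delta\|_F^2\le\varepsilon^2+96\varepsilon^2, \tag{S7}
$$
which gives (a). The projections $P_k$ and $P_{G_k}$ have the same rank, so (1) yields
$$
\|P_k-P_{G_k}\|_F^2=2\operatorname{tr}(P_k^\perp P_{G_k})\le2\lambda^{-2}\|P_k^\perp\Delta_k\|_F^2\le64\varepsilon^2/\lambda^2,
$$
which gives (b). $\square$

### S2.2 Proof of Corollary 1

By Theorem 1(c), it suffices to show that each $j\in I_k$ is always selected. Row $j$ of $\Delta_k$ has at most $s_{-k}$ nonzero entries, and squared norm at least $8s_{-k}\eta^2$. One of its entries thus exceeds $2\eta$ in absolute value, and so $j\in\widehat I_k^{(0)}$.

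For $t\ge1$, take $x$ in (S5) to be the $j$th coordinate vector. This gives $\|(\Delta_k)_{[j,:]}V\|_2^2\ge\frac{40}9\tau^2>4\tau^2$. By (S6), $\|(\widetilde\Delta_k)_{[j,:]}V\|_2>\tau$, and so $j\in\widehat I_k^{(t)}$. $\square$

### S2.3 Proof of Proposition 1

Under the stated convention, each basis lies in the column space of the matrix from which it is computed. In Section S2.1, the verifications of (S2) and of $\widehat I_k^{(t)}\subseteq I_k$ used only that the earlier bases vanish outside the active sets. By induction, both remain valid without (A2). So does (S3), which used only (S2).

Let $R=\|\Delta-\Pi\Delta\|_F^2$, with $\Pi$ formed from the latest bases. Initially $R\le48\varepsilon^2$, by (S4) and by (S3) with $V=\mathrm{Id}$. Both before and after an update of mode $k$,
$$
R=\|\Delta_kP_V^\perp\|_F^2+\|P_k^\perp\Delta_kV\|_F^2,
$$
where $P_k$ is the mode-$k$ projection at that moment. The update leaves the first term unchanged, and afterwards the second is at most $16\varepsilon^2$ by (S3). After $3t$ updates, therefore, $R\le48(t+1)\varepsilon^2$. The equality in (S7) gives $\|\widehat\Delta^{(t)}-\Delta\|_F^2\le\varepsilon^2+R\le49(t+1)\varepsilon^2$. $\square$
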